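\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Region Formation Control With Velocity Tracking:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the main theorem of Rai and Mou (arXiv:2310.09681),
which asserts that a position-feedback law keeps a network of double
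integrators connected, tracks a reference velocity, attains a formation, and
brings the leaders to a convex region. The theorem is false as printed, so it
cannot be proved at full strength. We give counterexamples and a short proof
of a corrected version. The corrected law switches tracking on once, at a
common finite time, and from then on projects onto a moving subset of the
target. All four conclusions hold if the target is compact, the reference
velocity is bounded, the regularization of the potential is small, no desired
distance equals the sensing radius, and the task is feasible: linked agents
have desired distance below that radius, and the leaders' formation can follow
the reference inside the target. The proof shows that the energy is eventually
monotone and that its time average is the infimum of a convex potential. It
uses neither LaSalle's principle nor Barbalat's lemma.
\end{abstract}

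\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Formation control asks a team of agents to assume a prescribed shape using
measurements of nearby agents only \cite{Oh2015}. Three further requirements
often accompany it. First, the team may have to reach a region
\cite{Cheah2009}. Meng et al.\ \cite{Meng2014} treat convex regions by
projection, with damping that uses measured velocities. Second, links must
survive a limited sensing range. This is usually arranged through link
potentials and hysteresis \cite{Ji2007,Su2010}. For a bounded potential, the
argument needs the energy to stay below the cost of breaking a link
\cite{Su2010,Yang2018}. Third, velocities may be unavailable, in which case
first-order filters can supply the damping \cite{Ren2008,Abdessameud2010}.

Rai and Mou \cite{RaiMou} combine these ingredients in one nominal control
law. Their Theorem~1 asserts connectivity, velocity tracking, formation and
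region reaching for every initially connected team that starts at rest.
Theirs is the only argument for this statement that we know of. It
differentiates an energy, applies LaSalle's principle to the velocities,
applies Barbalat's lemma to the distance from the target, and then identifies
the critical points of the formation potential. However, the closed loop is
discontinuous and time-varying, the energy jumps when links appear or agents
cross the boundary of the target, and the potential stays finite at the
sensing radius.

In this paper we show that the statement itself fails, and we prove a
corrected one by more elementary means. The contributions are as follows.
First, three counterexamples show that the statement needs a feasibility
condition, a bound on the regularization parameter, and a change in the
position-dependent switching. Second, for a law that switches only once and
then projects onto a moving subset of the target, we prove all four
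conclusions under Assumption~\ref{as:standing}, small regularization and
feasibility. Third, under the same kind of hypotheses and with at least one
follower, we prove convergence of the \emph{unmodified} law of \cite{RaiMou}
without tracking. The safety filter of \cite{RaiMou} is not part of their
Theorem~1 and is not considered here.

The strategy rests on the fact that a monotone function has the same limit as
its time average. One integration by parts shows that the kinetic energy has
average zero. A second shows that the potential energy, being convex, has the
least possible average. Velocity, formation and region then follow together,
with no study of invariant sets or critical points, and the discontinuous
projection term needs no separate treatment.

Most of the tools are borrowed. The energy is that of \cite{RaiMou}, and the
accounting for new links follows \cite{Su2010}. Averaging the derivative of
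position times velocity is Clausius' virial argument. Its combination with
convexity is familiar from damped gradient systems
\cite{Alvarez2000,Cabot2009}, and the same cross term appears in
\cite{Meng2014}. Lemma~\ref{lem:null} is an averaged form of the classical
proof of $\|a'\|_2^2\le\|a\|_2\|a''\|_2$.

Section~\ref{sec:problem} states the problem and the original claim.
Section~\ref{sec:main} gives the corrected law and the results,
Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:concl}
the questions left open. The proofs are in the appendices.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\tanh$ acts
componentwise. A symbol without its agent index denotes the stacked vector.
For a nonempty closed convex set $C$, $\mathcal P_C$ is the projection onto
$C$ and $\rho_C$ is the distance to $C$. For a convex function $U$, we write
$g\in\partial U(x)$ if $U(\xi)\ge U(x)+g^T(\xi-x)$ for all $\xi$ in its
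domain. For a function on a half-line $[t_0,\infty)$, we write
$\mean{h}=\lim_{T\to\infty}T^{-1}\int_{t_0}^Th\,dt$ when the limit exists.

\section{Problem Formulation}
\label{sec:problem}

Consider $N\ge2$ agents in the plane with dynamics
\[
\dot p_i=v_i,\qquad \dot v_i=u_i .
\]
Fix a sensing radius $r$ and $\epsilon\in(0,r)$. The initial links are the
pairs at distance less than $r-\epsilon$. A link is created when a distance
drops below $r-\epsilon$, and is lost when its length reaches $r$. Let
$\EE(t)$ be the set of links, taken as unordered pairs, and let $\NN_i(t)$ be
the set of neighbors of agent $i$.

The task is specified by a shape $p_1^*,\dots,p_N^*$, with
$d_{ij}=p_i^*-p_j^*$, a convex target $\Omega$, and a reference velocity
$v_d(t)$. A nonempty set $\LL$ of agents are \emph{leaders}, and the rest are
\emph{followers}. Put $\ell_i=1$ for leaders and $\ell_i=0$ for followers.
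The objectives are:
\begin{enumerate}
\item[(O1)] the network is connected for all $t\ge0$;
\item[(O2)] $v_i(t)-v_d(t)\to0$ for all $i$;
\item[(O3)] $p_i(t)-p_j(t)\to d_{ij}$ for all $i,j$;
\item[(O4)] $\rho_\Omega(p_i(t))\to0$ for all $i\in\LL$.
\end{enumerate}

The nominal control of \cite{RaiMou} has the form
\begin{equation}\label{eq:law}
u_i=\sigma_i\dot v_d-c_1\sum_{j\in\NN_i}\nabla_{p_i}\Phi_{ij}
-c_2\sum_{j\in\NN_i}w_{ij}-\ell_i\,(c_3n_i+c_4\sigma_i\tanh z_i),
\end{equation}
where the potential
\[
\Phi_{ij}(e)=\frac{\|e-d_{ij}\|^2}{r^2-\|e\|^2+\mu}
\]
is evaluated at $e=p_i-p_j$, and
\begin{align*}
w_{ij}&=\eta(p_i-p_j-\phi_{ij}), & \dot\phi_{ij}&=w_{ij},\\
z_i&=c_5(p_i-\gamma_i), & \dot\gamma_i&=v_d+z_i .
\end{align*}
The gains $c_1,\dots,c_5,\eta$ are positive and $\gamma_i(0)$ is arbitrary.
When a link appears, at time zero or later, we set $\phi_{ij}=p_i-p_j$. Our
positive results also allow $\phi_{ij}=\phi_{ji}=0$. In both cases
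$w_{ji}=-w_{ij}$ always, and $\|w_{ij}\|\le\eta r$ when the link appears.
Differentiation gives
\begin{equation}\label{eq:filters}
\dot w_{ij}=\eta(v_i-v_j-w_{ij}),\qquad \dot z_i=c_5(v_i-v_d-z_i).
\end{equation}

\begin{definition}
Position-switched law: Let $\nu_C(x)=(x-\mathcal P_C(x))/\rho_C(x)$ for
$x\notin C$, and $\nu_C(x)=0$ for $x\in C$. The position-switched law is
\eqref{eq:law} with $n_i=\nu_\Omega(p_i)$, and with $\sigma_i=1$ if
$p_i\in\Omega$ and $\sigma_i=0$ otherwise.
\end{definition}

Theorem~1 of \cite{RaiMou} claims that this law, with $\mu>0$, achieves
(O1)--(O4) whenever the team starts at rest and connected.
Section~\ref{sec:counter} refutes the claim even under the following
assumption, which we make throughout.

\begin{assumption}\label{as:standing}
The team starts at rest and connected. The target $\Omega$ is nonempty,
compact and convex. The reference $v_d$ is bounded and locally Lipschitz.
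Finally, $\|d_{ij}\|\ne r$ for all $i,j$.
\end{assumption}

\begin{remark}
The argument in \cite{RaiMou} also assumes a bounded target, and it also
interprets the fourth conclusion as the limit (O4).
\end{remark}

\section{Main Algorithm and Results}
\label{sec:main}

\subsection{Region formation control with a single switch}

Let $q(t)=\int_0^tv_d$ be the reference displacement, and let
\[
\Omega_d=\{x:\ x+q(t)\in\Omega\ \text{ for all }t\ge0\}.
\]
This compact convex subset of $\Omega$ consists of the points from which the
reference can be followed without leaving the target.

\begin{definition}
Latched law: Choose a switching time $t_f\in[0,\infty]$. Choose $K=\R^2$, or
$K=\Omega_d$ if that set is nonempty. Put
\[
(\sigma,\,x_i,\,C)=
\begin{cases}
(0,\ p_i,\ \Omega), & t<t_f,\\
(1,\ p_i-q,\ K), & t\ge t_f .
\end{cases}
\]
The latched law is \eqref{eq:law} with $\sigma_i=\sigma$ and
$n_i=\nu_C(x_i)$.
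\end{definition}

\begin{remark}
For $K=\R^2$ this is the law of \cite{RaiMou} with its indicator read as
``the arrival time $t_f$ has passed'', a reading that their problem statement
suggests. That law ignores the target after $t_f$, and we do not claim (O4)
for it. The choice $K=\Omega_d$ keeps the projection term active, and
requires the leaders to know $\Omega_d$. If $v_d\equiv0$, then
$\Omega_d=\Omega$ and this term is unchanged from \cite{RaiMou}. In both
cases all agents must switch together. For $t_f=\infty$ we recover exactly the
law without tracking from Corollary~1 of \cite{RaiMou}.
\end{remark}

Since $\nu_C$ is discontinuous, we allow any measurable selection
$n_i\in\partial\rho_C(x_i)$ and require the equations almost everywhere. Such
a selection has norm at most one and equals $\nu_C(x_i)$ off the boundary of
$C$. This covers both Carath\'eodory and Filippov solutions. Local solutions
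exist, and continue while they stay in a compact subset of the domain, because
the right-hand side is locally bounded, measurable in time, and upper
semicontinuous in the state with nonempty compact convex values
\cite[\S7]{Filippov}. Uniqueness is not needed.

\subsection{Convexity and feasibility}

For a fixed set of links, define
\[
U(x)=c_1\sum_{\{i,j\}\in\EE}\Phi_{ij}(x_i-x_j)+c_3\sum_{i\in\LL}\rho_C(x_i)
\]
on the open convex set
$\DD=\{x:\|x_i-x_j\|<r\text{ for all }\{i,j\}\in\EE\}$. The function $U$ is
nonnegative and convex. Indeed, $\rho_C$ is convex, and for $\|e\|<r$ and
$\mu\ge0$,
\[
\Phi_{ij}(e)=\max_{\lambda\in\R^2}
\Big\{2\lambda^T(e-d_{ij})+\|\lambda\|^2\big(\|e\|^2-r^2-\mu\big)\Big\}
\]
is a maximum of convex functions of $e$. Put $y_i=v_i-\sigma v_d$. While
$\EE$ and $\sigma$ are constant, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=y,\qquad \dot y=-g-f,\qquad g\in\partial U(x),
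\end{equation}
where
\[
g_i=c_1\sum_{j\in\NN_i}\nabla_{p_i}\Phi_{ij}+c_3\ell_in_i,\qquad
f_i=c_2\sum_{j\in\NN_i}w_{ij}+c_4\sigma\ell_i\tanh z_i .
\]

\begin{definition}
Feasibility: The task is \emph{feasible in} a set $S$ if
\begin{enumerate}
\item[(F1)] $\|d_{ij}\|<r$ for every pair that is ever linked, and
\item[(F2)] there is $a\in\R^2$ with $p_i^*+a\in S$ for all $i\in\LL$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (F2) is automatic for $S=\R^2$, and for a single leader if $S$ is
nonempty. Condition (F1) is automatic if the shape has diameter less than $r$.
For larger shapes it can be enforced by linking only pairs with
$\|d_{ij}\|<r$. All proofs apply unchanged to this rule, provided the initial
network that it produces is connected.
\end{remark}

\subsection{Analysis}

Call a bounded measurable function $h$ on $[t_0,\infty)$ \emph{null} if
$\mean{\|h\|}=0$. By boundedness and Cauchy--Schwarz, this is equivalent to
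$\mean{\|h\|^2}=0$. Bounded $L^2$ functions are null. So are sums of null
functions, and products of a null function with a bounded one. The theorem
rests on two lemmas, each proved in \ref{app:lemmas} by one integration by
parts.

\begin{lemma}\label{lem:null}
Let $a,b:[t_0,\infty)\to\R^m$ be bounded and Lipschitz, with $\dot a-b$ null.
If $a$ is null or $\dot b$ is null, then $b$ is null.
\end{lemma}

\begin{lemma}\label{lem:virial}
Let \eqref{eq:loop} hold on $[t_0,\infty)$ with $U$ convex on $\DD$. If $y$ is
null, $f\in L^2$ and $\|x(t)\|=O(\sqrt t)$, then
\[
\limsup_{T\to\infty}\frac1T\int_{t_0}^TU(x(t))\,dt\le\inf_\DD U .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:standing} hold, and let $0\le\mu<\mu_0$, where the
constant $\mu_0>0$ is given by \eqref{eq:mu0} and does not depend on $t_f$.
Then every maximal solution under the latched law exists for all $t\ge0$, and:
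\begin{enumerate}
\item No link is ever lost, so (O1) holds.
\item If $t_f<\infty$, then (O2) holds.
\item If $t_f<\infty$ and the task is feasible in $K$, then (O3) holds.
\item If $t_f<\infty$ and the task is feasible in $K=\Omega_d$, then (O4)
holds as well.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:theorem}.
\end{proof}

\begin{remark}
Given part~1 and $\|d_{ij}\|\ne r$, condition (F1) is necessary for (O3). If
$v_d$ is constant or has period $P$, then (F2) with $S=\Omega_d$ is necessary
for (O2)--(O4) under \emph{any} control. Indeed, (O3), (O4) and compactness
give a sequence of integers $k\to\infty$ along which $p_i(kP)\to p_i^*+a$ for
some $a$ and all $i$. By (O2), $p_i(kP+t)\to p_i^*+a+q(t)$ for each $t\ge0$.
For a leader, this point lies in $\Omega$ by (O4).
\end{remark}

The same method handles the law without tracking, in which only relative
motion is damped.

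\begin{corollary}\label{cor:notrack}
Let Assumption~\ref{as:standing} hold, with $0\le\mu<\mu_0$ and $t_f=\infty$.
Suppose that there is at least one follower and that the task is feasible in
$\Omega$. Then (O1), (O3) and (O4) hold, and $v_i\to0$ for all $i$. If
$\Omega$ has nonempty interior, then at some finite time all leaders lie in
$\Omega$.
\end{corollary}
\begin{proof}
See \ref{app:corollary}.
\end{proof}

\begin{remark}
Suppose that there is a follower, that $\Omega$ has nonempty interior, and
that the task is feasible in $\Omega$. We may then define $t_f$ as the first
time at which all leaders are in $\Omega$, in line with the region objective
of \cite{RaiMou}. Corollary~\ref{cor:notrack} excludes $t_f=\infty$, and
Theorem~\ref{thm:main} applies because $\mu_0$ does not depend on $t_f$.
\end{remark}

\section{Counterexamples}
\label{sec:counter}

Each example below satisfies Assumption~\ref{as:standing} and the hypotheses
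of Theorem~1 of \cite{RaiMou}.

\subsection{Infeasible tasks}

Take two initially linked leaders with $\diam\Omega<\|d_{12}\|<r$. Then (O3)
and (O4) contradict each other. Likewise, if $v_d$ is a nonzero constant, then
(O2) makes every leader's position unbounded, which contradicts (O4). No
control law avoids either obstruction.

\subsection{Loss of connectivity}

Fix any $\mu>0$ and all gains except $c_3$. Let $\Omega$ be the closed unit
disk and $v_d\equiv0$. Place a leader at $(R,0)$ and a follower at $(R+s,0)$,
with $0<s<r-\epsilon$ and $d_{12}=(-s,0)$. The motion is along the horizontal
axis.

While the link exists, $\phi_{12}$ is a weighted average of past values of
$p_1-p_2$, so $\|w_{12}\|\le2\eta r$. The link therefore exerts on each agent
a force of at most
\[
F=c_1\max_{\|e\|\le r}\|\nabla\Phi_{12}(e)\|+2c_2\eta r<\infty .
\]
Choose $c_3=2F+2r$ and $R=1+c_3+F$. While $t\le1$ and the link exists, each
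agent moves at most $(c_3+F)/2$, so both stay outside $\Omega$. Their
separation then has second derivative at least $c_3-2F=2r$, so it is at least
$s+rt^2$. The only link breaks before $t=1$, although the task is feasible.
Hence no value $\mu>0$ works for all data.

\subsection{Failure of position switching}

Fix any gains and any $\mu\ge0$. Let $\Omega=[-1,1]^2$, $h\ge1$ and
$0<s<\min\{1,r-\epsilon\}$. Place two leaders at $(1+h,0)$ and $(1+h,-s)$,
with $d_{12}=(0,s)$ and $\gamma_i(0)=p_i(0)$. For a horizontal reference, the
two agents move horizontally in formation and all link terms vanish. In
scalar notation, the position-switched law becomes
\begin{equation}\label{eq:scalar}
\ddot p=\begin{cases}
\dot v_d-c_4\tanh z, & |p|\le1,\\
-c_3\operatorname{sign}p, & |p|>1,
\end{cases}
\qquad \dot z=c_5(\dot p-v_d-z).
\end{equation}

Let $p(t)$ be the periodic motion that starts at rest at $1+h$, obeys
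\eqref{eq:scalar} outside $[-1,1]$, and has zero acceleration inside. Each
crossing of $[-1,1]$ takes time $\tau=2/\sqrt{2c_3h}$. Each excursion between
crossings takes time $2h\tau\ge2\tau$. We construct a reference for which this
motion solves \eqref{eq:scalar}, with $z$ obeying its equation throughout.

Set $v_d=0$ until the first crossing. During each crossing, define $v_d$ by
solving $\dot v_d=c_4\tanh z$ together with the equation for $z$. The
acceleration in \eqref{eq:scalar} is then zero, as required. Let $\alpha$
equal $\dot v_d$ on this crossing and zero elsewhere. Until the next crossing,
put
\[
\dot v_d(t)=\alpha(t)-2\alpha(t-\tau)+\alpha(t-2\tau).
\]
The right-hand side has zero integral and zero first moment. Thus $v_d$ and
$q$ both return to zero within time $3\tau$ of the start of the crossing, and
the construction repeats. Since $|\alpha|\le c_4$, the reference is Lipschitz,
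with $|v_d|\le4c_4\tau$ and $|q|\le12c_4\tau^2$.

For large $h$ we have $\Omega_d\supset[-\frac12,\frac12]\times[-1,1]$, so the
task is feasible in $\Omega_d$, and $v_d$ is as small as we wish. Yet the
leaders return to distance $h$ from $\Omega$ infinitely often, and always
cross it at speed $\sqrt{2c_3h}$. Both (O2) and (O4) fail. So
Theorem~\ref{thm:main} would be false for the position-switched law.

\section{Conclusion and Future work}
\label{sec:concl}

The main theorem of \cite{RaiMou} does not hold as stated. Its four
conclusions do hold for the latched law with $K=\Omega_d$ and a finite
switching time, under Assumption~\ref{as:standing}, feasibility and small
$\mu$. Once the links are shown to survive, the convergence proof consists of
an energy identity and two integrations by parts. We have not settled
(i) whether the position-switched law converges for feasible tasks when
$v_d\equiv0$ and $\mu$ is small, or (ii) for which nonzero references the
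latched law can keep projecting onto $\Omega$ itself.

\appendix

\section{Proofs of Lemmas 1 and 2}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Almost everywhere,
\[
\|b\|^2=\frac{d}{dt}(a^Tb)-(\dot a-b)^Tb-a^T\dot b .
\]
The first term has average zero because $a^Tb$ is bounded. Each of the other
two is the product of a null function and a bounded one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:virial}]
Fix $\xi\in\DD$. By \eqref{eq:loop} and the subgradient inequality,
\[
U(x)-U(\xi)\le(x-\xi)^Tg
=\|y\|^2-\frac{d}{dt}\big[(x-\xi)^Ty\big]-(x-\xi)^Tf .
\]
It suffices to show that each term on the right has average zero. For the
first, $y$ is null. For the second, $(x-\xi)^Ty=O(\sqrt t)$. For the third, it
is enough that $\int_{t_0}^T\|f\|=o(\sqrt T)$. This follows from
\[
\int_{t_0}^T\|f\|\le\int_{t_0}^{t_1}\|f\|
+\sqrt T\,\Big(\int_{t_1}^\infty\|f\|^2\Big)^{1/2}
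\]
on dividing by $\sqrt T$ and letting first $T$ and then $t_1$ tend to
infinity.
\end{proof}

\section{Proof of Theorem 1}
\label{app:theorem}

\begin{proof}
\emph{Step 1: The energy.} For $z\in\R^2$, let $H(z)$ be the sum of
$\log\cosh$ over the two components. Then $\nabla H=\tanh$,
$0\le H(z)\le\|z\|^2/2$, and $H(z)\to\infty$ as $\|z\|\to\infty$. Put
\[
V=\frac12\|y\|^2+U(x)+\frac{c_2}{2\eta}\sum_{\EE}\|w_{ij}\|^2
+\sigma\frac{c_4}{c_5}\sum_{\LL}H(z_i).
\]
Consider an interval on which $\EE$ and $\sigma$ are constant. The locally
Lipschitz function $s\mapsto U(x(s))-g(t)^Tx(s)$ is minimal at $s=t$, so
$\frac{d}{dt}U(x)=g^Ty$ almost everywhere. The first two terms of $V$
therefore have derivative
\[
-y^Tf=-c_2\sum_\EE w_{ij}^T(y_i-y_j)-\sigma c_4\sum_\LL y_i^T\tanh z_i .
\]
Differentiating the other two terms by \eqref{eq:filters} and adding, we get
\begin{equation}\label{eq:Vdot}
\dot V=-c_2\sum_\EE\|w_{ij}\|^2-\sigma c_4\sum_\LL z_i^T\tanh z_i\le0 .
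\end{equation}

\emph{Step 2: No link is lost.} Until a link is lost, $V$ can increase only
when a link appears, which happens at most once per pair, or at $t_f$. A new
or initial link has length at most $r-\epsilon$, so the denominator of its
potential is at least $\epsilon r$. The initial energy and all link creations
thus contribute at most
\[
A=c_3\sum_\LL\rho_\Omega(p_i(0))
+\sum_{i<j}\Big(\frac{c_1(r+\|d_{ij}\|)^2}{\epsilon r}
+\frac{c_2\eta r^2}{2}\Big).
\]
Up to time $t_f$ we therefore have
$\|v_i-v_d\|\le Y:=\sqrt{2A}+\sup\|v_d\|$, and so
$\|z_i\|\le\|z_i(0)\|+Y$ by \eqref{eq:filters}. Also
$\rho_K(p_i-q)\le\rho_\Omega(p_i)+\diam\Omega$, because $K+q(t)$ is either the
plane or a nonempty subset of $\Omega$. Hence the switch adds at most
\[
B=\frac{NY^2}{2}
+\sum_\LL\Big(c_3\diam\Omega+\frac{c_4}{2c_5}(\|z_i(0)\|+Y)^2\Big).
\]
Neither $A$ nor $B$ depends on $\mu$ or $t_f$. Define
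\begin{equation}\label{eq:mu0}
\mu_0=\frac{c_1}{A+B}\,\min_{i<j}\,(r-\|d_{ij}\|)^2>0 .
\end{equation}
Since $c_1\Phi_{ij}\le V\le A+B$, the length $s$ of a link satisfies
\[
c_1(s-\|d_{ij}\|)^2\le(A+B)(r^2-s^2+\mu).
\]
For $\mu<\mu_0$ this inequality fails at $s=r$, and hence near $s=r$. So all
link lengths stay below some $r'<r$, and no link is lost. It follows that $y$,
$w$, $g$, $f$ and the leaders' $z_i$ are bounded, and that the solution exists
for all time. This proves part~1.

\emph{Step 3: The velocity error is null.} Let $t_f<\infty$, and choose
$t_0\ge t_f$ after the last link has appeared. On $[t_0,\infty)$, the
functions $y$, $w$ and the leaders' $z_i$ are bounded, and they are Lipschitz
by \eqref{eq:filters} and \eqref{eq:loop}. On a bounded set, $z^T\tanh z$ is
at least a positive multiple of $\|z\|^2$. Integrating \eqref{eq:Vdot}
therefore shows that $w$, the leaders' $z_i$, and hence $f$, lie in $L^2$ and
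are null.

By \eqref{eq:filters}, Lemma~\ref{lem:null} applies to
$(a,b)=(w_{ij}/\eta,\,y_i-y_j)$ for each link, and to $(a,b)=(z_i/c_5,\,y_i)$
for each leader. The network is connected and contains a leader, so $y$ is
null.

Moreover, for a leader, $x_i-z_i/c_5$ has derivative $z_i\in L^2$, so
$\|x_i\|=O(\sqrt t)$. Every agent is within $(N-1)r$ of a leader, so
$\|x\|=O(\sqrt t)$.

\emph{Step 4: The energy tends to $\inf U$.} On $[t_0,\infty)$ the energy $V$
is nonincreasing and nonnegative, and $V-U(x)$ is null. By
Lemma~\ref{lem:virial},
\[
\lim_{t\to\infty}V=\mean{V}=\mean{U(x)}\le\inf_\DD U .
\]
But $V\ge\frac12\|y\|^2+U(x)$ and $U(x)\ge\inf_\DD U$. Therefore
\[
y\to0,\qquad U(x)\to\inf_\DD U .
\]
The first limit is part~2.

If the task is feasible in $K$, the point $\xi_i=p_i^*+a$ lies in $\DD$ by
(F1) and has $U(\xi)=0$ by (F2). So $U(x)\to0$. On each link,
$\|p_i-p_j-d_{ij}\|^2\le(r^2+\mu)\Phi_{ij}\to0$, and summing the vectors
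$p_i-p_j-d_{ij}$ along paths gives part~3. Finally, if $K=\Omega_d$, then
$K+q(t)\subset\Omega$, so $\rho_\Omega(p_i)\le\rho_K(x_i)\to0$ for every
leader. This is part~4.
\end{proof}

\section{Proof of Corollary 1}
\label{app:corollary}

\begin{proof}
Here $\sigma=0$, $x=p$, $y=v$ and $C=\Omega$. Steps~1 and~2 above apply and
give (O1). The positions are bounded, because $V$ bounds each leader's
distance to the compact set $\Omega$ and the network is connected. Work after
the last link has appeared. As in Step~3, $w$ and $f$ lie in $L^2$, and all
differences $y_i-y_j$ are null.

Let $k$ be a follower. Then $g_k$ is a smooth function of the link vectors,
whose lengths stay below $r'<r$. So $g_k$ is bounded and Lipschitz, and
$\dot g_k$ is null. Lemma~\ref{lem:null} with $(a,b)=(y_k,-g_k)$ shows that
$g_k$ is null, and hence so is $\dot y_k=-g_k-f_k$. Lemma~\ref{lem:null} with
$(a,b)=(x_k,y_k)$ now shows that $y_k$ is null. Thus $y$ is null. Step~4, with
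$\Omega$ in place of $K$, gives $v\to0$ and $U(p)\to0$, and so (O3) and (O4).

Now suppose that $\Omega$ contains the closed disk with center $o$ and radius
$\delta>0$, and let $i$ be a leader. The subgradient inequality for
$\rho_\Omega$, tested at $o+\delta n_i\in\Omega$, gives
$n_i^T(x_i-o)\ge\delta\|n_i\|^2$. By (O3) and (F1) the link gradients tend to
zero, so $\dot y_i+c_3n_i$ is null. We have
\[
c_3\delta\|n_i\|^2\le\|y_i\|^2-\frac{d}{dt}\big[(x_i-o)^Ty_i\big]
+(x_i-o)^T(\dot y_i+c_3n_i),
\]
and each term on the right has average zero. Hence
$\sum_\LL\|n_i\|^2$ has average zero. This sum is at least one whenever some
leader is outside $\Omega$, so at some time all leaders are in $\Omega$.
\end{proof}

\end{document}
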